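# Learning Linear Separators with Noise Without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Balcan and Long showed that origin-centered halfspaces can be learned to error $\epsilon$ in polynomial time under isotropic log-concave distributions, with malicious or adversarial label noise of rate $\Omega(\epsilon)$. We obtain the same noise tolerance under two much weaker conditions: an upper bound on marginal densities, and a covering condition on the tails. Neither condition involves convexity or a lower bound on the density.

The conditions hold for every log-concave distribution and for every subgaussian distribution perturbed by Gaussian noise of comparable scale. They survive conditioning on any event of inverse polynomial probability. The target may have any threshold, the covariance is unknown, and the adversary may inspect the whole sample before corrupting it. For conditioned log-concave distributions, the best previous algorithm with this tolerance took quasi-polynomial time, allowed only label noise, and used samples from the unconditioned distribution.

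## 1. Introduction

**Overview.** The localization method of Awasthi, Balcan and Long [ABL17] refines a linear separator by concentrating on a narrow band around it. It works because a band of width $\epsilon$ has probability $\Omega(\epsilon)$ and the examples inside it are well spread. Those authors point out that their analysis needs mass near the target hyperplane, and they ask for noise-tolerant algorithms for natural classes of distributions that may lack it.

Such distributions arise easily. A selection rule may discard most borderline examples and keep an irregular subset of the rest. Data may also be strongly multimodal. We give one algorithm that handles both situations and tolerates noise of rate $\Omega(\epsilon)$. This rate is optimal up to a constant factor [KL93].

**Noise Models.** The target is $f(x)=\mathrm{sign}(w^*\cdot x+t^*)$, and error means probability of disagreeing with $f$ under a distribution $D$ on $\mathbb R^d$. We work with *nasty noise* [BEK02]. Here $N$ independent examples $(X_i,f(X_i))$ are drawn, and an adversary who sees all of them overwrites at most $\eta N$ with arbitrary labeled points.

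This covers both models of [ABL17]. With *malicious noise*, each example is supplied by the adversary with probability at most $\eta$. With *adversarial label noise*, examples come from a fixed joint distribution with marginal $D$ and $\Pr[y\ne f(x)]\le\eta$. In either model at most $2\eta N$ examples are affected, except with probability $e^{-\eta N/3}$.

**Previous Work.** Tolerance $\Omega(\epsilon)$ for label noise has been extended to certain $s$-concave distributions [BZ17] and to distributions with well-behaved two-dimensional marginals [DKTZ20]. Both extensions use a lower bound on the density. Arbitrary thresholds were handled for the Gaussian with nasty noise in [DKS18], and for all log-concave distributions with label noise by Zheng [Zhe26].

The closest work is that of Diakonikolas, Kane and Ma [DKM26]. In their partial learning model, labeled examples come from a log-concave distribution conditioned on an event, and the learner also sees the remaining examples without labels. For label noise they obtain error $\widetilde O(\mathrm{opt})+\epsilon$ in polynomial time, and error $O(\mathrm{opt})+\epsilon$ in quasi-polynomial time.

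For perturbed light-tailed distributions, moment matching [KKM13] gives an algorithm whose exponent grows with $1/\epsilon$. On the hypercube, Diakonikolas, Iakovidis and Ma [DIM26] obtain error $O(\eta\log^5(1/\eta))$ with nasty noise, using tail and subspace anti-concentration conditions similar in spirit to ours. Shen [She24] tolerates a constant rate of malicious noise for log-concave mixtures, but assumes a large margin.

### 1.1 Our Results

**Definition.** Let $\Lambda,\kappa\ge1$. The distribution of $X\in\mathbb R^d$ is *$(\Lambda,\kappa)$-tame* if the following hold after some invertible linear change of coordinates.

- **(T1)** Every orthogonal projection of $X$ onto an $m$-dimensional subspace has density at most $\Lambda\kappa^m$.
- **(T2)** For every $d\times d$ matrix $A$ with $\|A\|_F\le1$ and every $r\ge1$, there is a set $\mathcal Z$ of at most $\Lambda e^{\kappa r}$ points with $\Pr[\min_{z\in\mathcal Z}|A(X-z)|>\kappa]\le e^{-r}$.

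The learner knows $\Lambda$ and $\kappa$, but not the change of coordinates.

**Theorem 1.1.** *For every $\kappa$ there are a constant $c>0$ and an algorithm with the following guarantee. Let $D$ be $(\Lambda,\kappa)$-tame, let $f$ be any halfspace, and let $\epsilon,\delta\in(0,1)$. Under nasty noise of rate $\eta\le c\epsilon$, the algorithm outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. Its time and sample size are polynomial in $d$, $\Lambda$, $1/\epsilon$ and $\log(1/\delta)$.*

**Theorem 1.2.**

- *(a) Every log-concave distribution with a density is $(1,\kappa_0)$-tame, for an absolute constant $\kappa_0$.*
- *(b) Let $X$ be log-concave with covariance $\Sigma\succ0$. Let $Y$ be independent of $X$, with $\mathbf E e^{v\cdot Y}\le e^{s^2v^\top\Sigma v/2}$ for all $v$. Then $X+Y$ is $(1,\kappa)$-tame, where $\kappa$ depends only on $s$.*
- *(c) If $D$ is $(\Lambda,\kappa)$-tame and $\mu\le D/p$ is a probability distribution, then $\mu$ is $(\Lambda p^{-\kappa},\kappa)$-tame.*

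In particular, if $D\le\Lambda\nu$ for an unknown log-concave density $\nu$, we tolerate noise of rate $c\epsilon$ in time $\mathrm{poly}(d,\Lambda,1/\epsilon)$. In this case both $c$ and the polynomial are absolute. Part (b) covers distributions with exponentially many modes. Trying accuracies $\epsilon,2\epsilon,4\epsilon,\dots$ and validating gives agnostic error $O(\mathrm{opt})+\epsilon$.

The hypothesis is not a halfspace, and we do not obtain the polylogarithmic label complexity of [ABL17]. Section 6 explains why neither can be expected for this class.

*Table I. Polynomial-time algorithms.*

| Work | Distribution | Threshold | Noise | Tolerance |
|---|---|---|---|---|
| [ABL17] | isotropic log-concave | zero | malicious or label | $\Omega(\epsilon)$ |
| [DKS18] | Gaussian | any | nasty | $\Omega(\epsilon)$ |
| [Zhe26] | log-concave | any | label | $\Omega(\epsilon)$ |
| [DKM26] | conditioned log-concave, given unconditioned samples | any | label | $\widetilde\Omega(\epsilon)$ |
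| This paper | tame, which includes all of the above | any | nasty | $\Omega(\epsilon)$ |

### 1.2 Techniques

**Partitioning.** Tameness survives reweighting. By smooth boosting [DW00, Ser03], it therefore suffices to learn weakly from $n$ examples of which a small constant fraction are corrupt. We grow a decision tree until the deviations of the points from their leaf means have comparable $L_1$ and $L_2$ norms in every direction. Least squares then has constant advantage.

The outline of boosting, recursive partitioning and exhaustive search in a low-dimensional subspace comes from [DKM26]. Their subspace has polylogarithmic dimension, which causes the quasi-polynomial running time.

**A Gaussian certificate.** We couple the data with a Gaussian vector that is correlated with it outside a subspace of dimension $O(\log n)$. A convex program finds a substitute for this vector, so exhaustive search takes polynomial time. The program uses the standard degree-four sum-of-squares relaxation [BBH+12]. We impose it on the auxiliary vector, so the data need no fourth-moment bound.

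**A hidden partition.** The analysis maintains a finer partition in which every corrupt point is a singleton. Each split adds, in expectation, at most half as much entropy to the hidden partition as to the tree. This keeps the entropy of the tree small and makes outlier removal unnecessary. Related entropy arguments appear in [Eld20], and our determinant potential is in the spirit of [DV04].

## 2. Preliminaries

Logarithms are natural, and running time counts operations on real numbers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $H_2$ for binary entropy, and $\hat{\mathbf E}$ for the average over $i\in[n]$.

For a partition $\Pi$ of $[n]$, let $H(\Pi)$ be the entropy of the cell of a uniform index. For an array $(z_i)$, let $z_i^\Pi$ be its mean on the cell of $i$. Given points $x_1,\dots,x_n$, put
$$\Sigma_\Pi=\hat{\mathbf E}\,(x-x^\Pi)(x-x^\Pi)^\top .$$
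Refining $\Pi$ can only decrease $\Sigma_\Pi$ in the semidefinite order. By Markov's inequality,
$$\text{cells of mass below }p\text{ have total mass at most }H(\Pi)/\log(1/p).\tag{1}$$

Let $\mathcal P$ be the set of fully symmetric 4-tensors on $\mathbb R^d$ that, as $d^2\times d^2$ matrices, are positive semidefinite with trace 1. For $S=(S_1,\dots,S_n)\in(\mathbb R^d)^n$, define
$$\|S\|_*=\max_{\Omega\in\mathcal P}\big(\hat{\mathbf E}\langle\Omega,S^{\otimes4}\rangle\big)^{1/4}.$$

**Lemma 2.1.** *$\|\cdot\|_*$ is a norm, and it is unchanged when one orthogonal map is applied to all $S_i$. Moreover $\|S^\Pi\|_*\le\|S\|_*$, and $\hat{\mathbf E}(v\cdot S)^4\le\|S\|_*^4\le\hat{\mathbf E}|S|^4$ for unit $v$.*

*Proof.* The second derivative of $s\mapsto\langle\Omega,s^{\otimes4}\rangle$ in direction $a$ is $12(s\otimes a)^\top\Omega(s\otimes a)\ge0$. So $\|S\|_*^4$ is convex, even and homogeneous of degree four, and its fourth root is a seminorm. Jensen's inequality gives the claim about $S^\Pi$. The rest holds because $\mathcal P$ is orthogonally invariant, contains $v^{\otimes4}$, and consists of matrices of norm at most 1. ∎

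Let $\mathcal H$ be the class of decision trees with halfspace tests, at most $n^{1/4}$ leaves, and an affine function clipped to $[-1,1]$ at each leaf.

For a real array $z$ on a set $C$, with median $m$, define the *threshold weight*
$$\omega(t)=\frac{|t-m|\,\alpha(t)}{H_2(\alpha(t))},\qquad \alpha(t)=\min\{\Pr\nolimits_C[z\le t],\ \Pr\nolimits_C[z>t]\},$$
with $\omega(t)=0$ when $\alpha(t)=0$.

## 3. Weak learning at a constant noise rate

Algorithm 1 is the weak learner, and Algorithm 2 is its subroutine. The parameters $k,a_1,a_2$ are set in Section 3.2.

> **Algorithm 1: weak learner.** Input: $(x_i,y_i)$ for $i\in[n]$.
>
> 1. Start with a one-leaf tree. Let $\Theta$ always denote the partition of $[n]$ into leaves.
> 2. Repeat:
>    - (a) If $\Sigma_\Theta$ is singular, return $0$. Otherwise choose $T$ with $T\Sigma_\Theta T^\top=I$, and set $\xi_i=T(x_i-x_i^\Theta)$.
>    - (b) Run Algorithm 2 on $\xi$. If it reports "spread", leave the loop. Otherwise it returns a matrix $W$, with spectral decomposition $\sum_jw_ju_ju_j^\top$.
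>    - (c) Let $\omega_{j,C}$ be the threshold weight of $u_j\cdot\xi$ on leaf $C$. Draw $(j,C,t)$ with density proportional to $w_j|C|\,\omega_{j,C}(t)$. Split $C$ by the halfspace test $u_j\cdot\xi>t$.
> 3. Fit the labels by least squares with a function $g(x)=v\cdot x+t_C$, where $C$ is the leaf of $x$.
> 4. Prune all leaves with fewer than $n^{3/4}$ points, and contract nodes left with one child. Return $g$ on this tree, clipped to $[-1,1]$. If no leaf remains, return $0$.

> **Algorithm 2: finding directions.** Input: $\xi$ with $\hat{\mathbf E}\,\xi\xi^\top=I$. Write $M(S)=\hat{\mathbf E}\,\xi S^\top$ and $\mathcal W=\{W:0\preceq W\preceq I/k,\ \mathrm{tr}\,W=1\}$.
>
> 1. If $k>d$, set $E=\mathbb R^d$ and go to step 4. Otherwise compute strategies $S^\circ$ and $W^\circ$, each within $a_1$ of optimal, for the game $\max_{\|S\|_*\le1}\min_{W\in\mathcal W}\langle W,M(S)\rangle$.
> 2. If $\min_{W\in\mathcal W}\langle W,M(S^\circ)\rangle<a_1$, return $W^\circ$.
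> 3. Let $E$ be the span of the left singular vectors of $M(S^\circ)$ with singular value below $a_1$.
> 4. Search an $(a_2/4)$-net of the unit sphere of $E$ for $u$ with $\hat{\mathbf E}|u\cdot\xi|\le a_2$. Return $uu^\top$ if there is one, and "spread" otherwise.

**Theorem 3.1.** *For every $\kappa$ there are constants $c_0,\gamma,C_0>0$ with the following property. Let $\mu$ be $(\Lambda,\kappa)$-tame, let $f$ be a halfspace, and let $n\ge(2d\Lambda)^{C_0}$. With probability at least $0.9$, independent points $X_1,\dots,X_n\sim\mu$ form a good sample, as defined in Section 3.3.*

*On any input that differs from a good, correctly labeled sample in at most $c_0n$ entries, Algorithm 1 returns with probability at least $0.9$ an $h\in\mathcal H$ with $\mathbf E_\mu[fh]\ge\gamma$. On every input it runs in time $\mathrm{poly}(n)$.*

A run of Algorithm 1 remains a valid run after a linear change of coordinates, since the change can be absorbed into $T$. We therefore analyze it in coordinates where (T1) and (T2) hold.

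### 3.1 Relevant properties of tame distributions

We first show that subtracting one of polynomially many centers bounds the second moment in all directions at once.

**Lemma 3.2.** *Let $0<\beta\le1/e$ and $J=(d^2+1)\Lambda\beta^{-\kappa}$. Then $X\sim\mu$ can be coupled with a variable $Z$ and a vector $R$ so that:*

- *$Z=\bot$ with probability at most $\beta$, and otherwise $Z$ is one of at most $J$ points and $R=X-Z$;*
- *$\mathbf E RR^\top\preceq3\kappa^2I$ and $\mathbf E|R|^4\le4\kappa^4d^2$;*
- *every $m$-dimensional projection of $R$ has density at most $2J\Lambda\kappa^m$.*

*Proof.* Fix $Q\succeq0$ of trace 1. Apply (T2) with $A=(Q/2+I/(2d))^{1/2}$ and $r=\log(1/\beta)$. If some $z\in\mathcal Z$ has $|A(X-z)|\le\kappa$, let $Z$ be the first such point and put $R=X-Z$. Then $R^\top QR\le2\kappa^2$ and $|R|^2\le2\kappa^2d$. Otherwise put $Z=\bot$ and let $R$ be an independent standard Gaussian vector.

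This rule satisfies the fourth-moment bound and $\langle Q,\mathbf ERR^\top\rangle\le2\kappa^2$. There is such a rule for every $Q$. By the minimax theorem, some mixture of these rules has $\mathbf ERR^\top\preceq3\kappa^2I$. By Carathéodory's theorem, $d^2+1$ rules suffice.

The law of $R$ is bounded by the sum of at most $J$ translates of $\mu$ and one standard Gaussian. So (T1) gives the last claim. ∎

**Lemma 3.3.** *Let $L=\log(2J\Lambda)$. The vector $R$ can be coupled with $G\sim N(0,I)$ so that $v^\top\mathbf E[RG^\top]v\ge|v|^2/(10\kappa)$ on a subspace of codimension at most $2L+2$.*

*Proof.* We use Talagrand's inequality [Tal96] in dimension one: if a real variable $U$ is coupled monotonically with $G_1\sim N(0,1)$, then $\mathbf E(U-G_1)^2\le2\,\mathrm{KL}(U\,\|\,G_1)$. Write $\mathrm{Ent}$ for differential entropy. Expanding both sides gives
$$\mathbf E[UG_1]\ge\mathrm{Ent}(U)-\tfrac12(\log2\pi-1)\ge\mathrm{Ent}(U)-\tfrac12 .$$

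Fix $0\preceq W\preceq I$ and work in its eigenbasis, with eigenvalues $w_1\ge\dots\ge w_d$ and $w_{d+1}=0$. Use the Knothe coupling: given $R_1,\dots,R_{j-1}$, couple $R_j$ monotonically with a standard normal $G_j$. Then $G\sim N(0,I)$.

Apply the inequality above conditionally to $U=5\kappa R_j$. The chain rule and the density bound of Lemma 3.2 give, for each $m$,
$$5\kappa\sum_{j\le m}\mathbf E[R_jG_j]\ge\mathrm{Ent}(R_1,\dots,R_m)+m\big(\log(5\kappa)-\tfrac12\big)\ge m-L .$$
Multiplying by $w_m-w_{m+1}$ and summing yields $\langle W,\,5\kappa\,\mathbf E[RG^\top]-I\rangle\ge-L$.

The matrices $\mathbf E[RG^\top]$, over all couplings, form a bounded convex set. By the minimax theorem, a single coupling achieves at least $-L-1$ for every such $W$. So the symmetric part of $5\kappa\,\mathbf E[RG^\top]$ has at most $2L+2$ eigenvalues below $1/2$. ∎

### 3.2 Parameters for the algorithm

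The following constants depend only on $\kappa$:
$$K=4\kappa^2,\quad c_1=\frac1{50\kappa},\quad c_2=\frac{c_1^2}{3K},\quad \theta=12^{-4},\quad \rho=\frac1{81eK\kappa^2},\quad \sigma=\sqrt{\rho\theta},$$
$$a_1=\frac{c_2\theta}6,\quad a_2=10^{-5}\sigma,\quad \lambda=\Big(\frac{a_1a_2}4\Big)^2,\quad \gamma=\frac{\lambda^2}{100},\quad b=\min\Big\{\frac{c_1^4}{16K^2},\frac\gamma8\Big\},\quad c_0=\frac b{160}.$$
The entropy budget is $B=b\log n$. Put $k_0=21KB/c_1^2$ and $k=\lceil2k_0/\theta\rceil$, so that $k=O(\log n)$. Use $\beta=c_0/2$ in Lemma 3.2.

We take $C_0$ large enough for Lemma 3.4 below and for the inequalities
$$B\ge\max\{80\log(2J),\ 2L+2,\ \log(8\Lambda)\},\qquad n^{-1/4}\le\min\{e^{-8B}/8,\ \gamma/2\}.$$

### 3.3 Good samples

Call $X_1,\dots,X_n$ *good* if there are $Z_i,R_i,G_i$ with the following properties.

- **(G1)** At most $c_0n$ of the $Z_i$ equal $\bot$. The others take at most $J$ values and satisfy $R_i=X_i-Z_i$.
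- **(G2)** $\hat{\mathbf E}RR^\top\preceq KI$, and $v^\top\hat{\mathbf E}[RG^\top]v\ge4c_1|v|^2$ on a subspace of codimension at most $B$.
- **(G3)** $\|G\|_*^4\le4$.
- **(G4)** On every set of $pn\ge n^{3/4}$ indices, the mean of $G$ has squared norm at most $10\log(e/p)$.
- **(G5)** For the indicator of every quadratic inequality, and for every $fh$ with $h\in\mathcal H$, the average over the $X_i$ is within $n^{-1/4}$ of the expectation under $\mu$.

**Lemma 3.4.** *An independent sample from $\mu$ is good with probability at least $0.9$.*

The proof is in Appendix A. From now on, fix a good sample and an input $(x_i,y_i)$ with at most $c_0n$ corrupt entries.

Define a partition $\Pi_0$ as follows. Each index that is corrupt or has $Z_i=\bot$ is a singleton. The other indices are grouped by $Z_i$. Then
$$H(\Pi_0)\le\log(2J)+2c_0\log n\le B/40,\qquad \Sigma_{\Pi_0}\preceq KI.\tag{2}$$

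The next lemma says that a partition of low entropy cannot remove too much variance.

**Lemma 3.5.** *If $H(\Pi)\le2B$ and $P$ is an $m\times d$ matrix with orthonormal rows, then $\det(P\Sigma_\Pi P^\top)\ge e^{-18B}(9\kappa)^{-2m}$.*

*Proof.* Take any $A\succ P\Sigma_\Pi P^\top$. Each of the following holds for at least three quarters of the indices:

- $|A^{-1/2}P(x_i-x_i^\Pi)|^2\le4m$, by Markov's inequality;
- the cell of $i$ has mass at least $e^{-8B}$, by (1);
- $x_i=X_i$.

At most $e^{8B}$ cells have that much mass. Hence one translate of the ellipsoid $\{z:z^\top A^{-1}z\le4m\}$ contains at least an $e^{-8B}/4$ fraction of the points $PX_i$. By (G5), its probability is at least $e^{-8B}/8$.

The ellipsoid has volume at most $(8\pi e)^{m/2}\sqrt{\det A}\le9^m\sqrt{\det A}$. So (T1) gives $e^{-8B}/8\le\Lambda(9\kappa)^m\sqrt{\det A}$. Now use $8\Lambda\le e^B$ and let $A$ decrease to $P\Sigma_\Pi P^\top$. ∎

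**Lemma 3.6.** *Suppose $\Pi$ refines both $\Theta$ and $\Pi_0$, and $H(\Pi)\le B$. Then there is an $S$ with $\|S\|_*\le1$ such that, for all $v$ in a subspace of codimension at most $k_0$,*
$$\big|\hat{\mathbf E}\,[(v\cdot(x-x^\Theta))\,S]\big|^2\ge c_2\,v^\top\Sigma_\Pi v .$$

*Proof.* Let $S=(G-G^\Pi)/3$. By Lemma 2.1 and (G3), $\|S\|_*\le2\sqrt2/3<1$. On each cell of $\Pi$, the array $S$ has mean zero and the array $x-x^\Theta-R$ is constant. Therefore
$$3\,\hat{\mathbf E}(x-x^\Theta)S^\top=\hat{\mathbf E}RG^\top-\hat{\mathbf E}R(G^\Pi)^\top .$$
Write the last matrix as $E_1+E_2$, where $E_1$ is the contribution of cells with fewer than $n^{3/4}$ indices.

Those cells have total mass at most $4b$, by (1). Hölder's inequality, (G2), (G3) and Lemma 2.1 give
$$\|E_1\|\le\sqrt K\,(4b)^{1/4}\,4^{1/4}\le c_1 .$$

By (G2), $|\hat{\mathbf E}[Rz]|^2\le K\hat{\mathbf E}z^2$ for every scalar array $z$. Applying this to each column of $E_2$ and using (G4) gives
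$$\|E_2\|_F^2\le10K(1+B)\le20KB .$$
So $E_2$ has at most $20KB/c_1^2$ singular values above $c_1$.

Combining these bounds with (G2), we get $3\,v^\top\hat{\mathbf E}[(x-x^\Theta)S^\top]v\ge2c_1|v|^2$ on a subspace of codimension at most $k_0$. On this subspace, the left side of the claimed inequality is at least $c_1^2|v|^2/3$. Finally, $v^\top\Sigma_\Pi v\le K|v|^2$ by (2). ∎

### 3.4 Analysis of the direction-finding subroutine

When $\Pi$ refines $\Theta$, write $\Gamma=T\Sigma_\Pi T^\top$. Then $0\preceq\Gamma\preceq I$.

**Lemma 3.7.** *Algorithm 2 runs in time $\mathrm{poly}(n)$, and:*

- *(a) if it reports "spread", then $\hat{\mathbf E}|v\cdot\xi|\ge\lambda$ for every unit $v$;*
- *(b) if it returns in step 2, then $\langle W^\circ,\Gamma\rangle\le\theta$ for every $\Pi$ as in Lemma 3.6.*

*Proof.* The game is bilinear, and $|\xi_i|^2\le nd$. Semidefinite programming gives an approximate separation oracle for the unit ball of $\|\cdot\|_*$. By Lemma 2.1, this ball is within a polynomial factor of a Euclidean ball. So the ellipsoid method [GLS88] performs step 1 in polynomial time.

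If step 3 is reached, the $k$ smallest eigenvalues of the symmetric part of $M(S^\circ)$ average at least $a_1$. Thus $|M(S^\circ)^\top v|\ge a_1|v|$ on a subspace of codimension less than $k$, and $\dim E<k$. In all cases a lattice provides a net of size $O(1/a_2)^k=\mathrm{poly}(n)$.

(a) Suppose a unit vector $v$ has $\hat{\mathbf E}|v\cdot\xi|<\lambda$. We claim that $v$ is within $a_2/4$ of $E$. This is trivial if $k>d$. Otherwise, two applications of Hölder's inequality give
$$|M(S^\circ)^\top v|\le\big(\hat{\mathbf E}|v\cdot\xi|^{4/3}\big)^{3/4}\le\big(\hat{\mathbf E}|v\cdot\xi|\big)^{1/2}\big(\hat{\mathbf E}(v\cdot\xi)^2\big)^{1/4}\le\sqrt\lambda .$$
So the distance from $v$ to $E$ is at most $\sqrt\lambda/a_1=a_2/4$.

Some net point $u$ is then within $3a_2/4$ of $v$, and $\hat{\mathbf E}|u\cdot\xi|\le\lambda+3a_2/4\le a_2$. The algorithm would not have reported "spread".

(b) The value of the game is below $2a_1$. Hence $\langle W^\circ,M(S')\rangle\le3a_1$ whenever $\|S'\|_*\le1$.

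Take $S$ from Lemma 3.6 and put $A=M(S)M(S)^\top$. By polar decomposition, an orthogonal image $S'$ of $S$ has $M(S')=A^{1/2}$. Cauchy–Schwarz gives $\|M(S)\|\le1$, so $A^{1/2}\succeq A$.

Lemma 3.6, with $v=T^\top u$, shows that $A-c_2\Gamma$ has at most $k_0$ negative eigenvalues. Each is at least $-c_2$. Since $W^\circ\preceq I/k$,
$$3a_1\ge\langle W^\circ,A\rangle\ge c_2\langle W^\circ,\Gamma\rangle-c_2k_0/k .$$
Therefore $\langle W^\circ,\Gamma\rangle\le\theta/2+\theta/2$. ∎

### 3.5 The entropy added in each iteration

**Lemma 3.8.** *Suppose $\Pi$ refines $\Theta$ and $\langle W,\Gamma\rangle\le\theta$. Apply the random split of step 2(c) to both partitions. The increases in entropy satisfy*
$$\mathbf E[\Delta H(\Pi)]\le\tfrac12\,\mathbf E[\Delta H(\Theta)].$$

*Proof.* Fix $j$ and $C$. Let $z=u_j\cdot\xi$ have median $m$ on $C$, and put
$$V=\mathbf E_C(z-m)^2,\qquad V'=\mathbf E_C(z-z^\Pi)^2 .$$
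On $C$, the bit $\mathbf 1[z>t]$ has entropy $H_2(\alpha(t))$, and
$$\int H_2(\alpha)\,\omega\,dt=\int|t-m|\,\alpha\,dt=V/2.\tag{3}$$

Let $\alpha'(t)$ be the smaller of $\alpha(t)$ and $\Pr_C\big[\mathbf 1[z>t]\ne\mathbf 1[z^\Pi>t]\big]$. The conditional entropy of the bit given $\Pi$ is at most $H_2(\alpha'(t))$. The two indicators differ only for $t$ between $z$ and $z^\Pi$, so
$$\int|t-m|\,\alpha'\,dt\le\mathbf E_C\Big[|z-z^\Pi|\cdot\frac{|z-m|+|z^\Pi-m|}2\Big]\le\sqrt{VV'} .$$

For $p\le1/2$ we have $\frac p2\log\frac ep\le H_2(p)\le p\log\frac ep$. For $s\le1$ we have $s\log(e/s)\le2\sqrt s$. Together these give $H_2(\alpha')\le4\sqrt{\alpha'/\alpha}\,H_2(\alpha)$. By Cauchy–Schwarz,
$$\int H_2(\alpha')\,\omega\,dt\le4\int|t-m|\sqrt{\alpha\alpha'}\,dt\le3V^{3/4}V'^{1/4}.\tag{4}$$

Now average over $(j,C)$ with weights $w_j|C|/n$. The average of $V$ is at least 1, and the average of $V'$ is $\langle W,\Gamma\rangle$. By (3), (4) and Hölder's inequality, the ratio of the two expected increases is at most $6\theta^{1/4}=1/2$. ∎

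**Lemma 3.9.** *With probability at least $0.9$, the loop of Algorithm 1 ends with "spread" and with $H(\Theta)\le B$.*

*Proof.* Maintain a partition $\Pi$, initially $\Pi_0$, and apply every split to it. Stop the analysis when the loop ends, or when an iteration begins with $H(\Pi)>B$. While $H(\Pi)\le B$, Lemma 3.5 gives $\Sigma_\Theta\succeq\Sigma_\Pi\succ0$, so step 2(a) does not return.

We arrange that $\langle W,\Gamma\rangle\le\theta$ before each split. By Lemma 3.7(b), this can fail only when $W=uu^\top$ with $\hat{\mathbf E}|u\cdot\xi|\le a_2$. In that case we first make an *extra refinement* of $\Pi$ according to $q_i$, the integer nearest to $u\cdot\xi_i/\sigma$.

Afterwards $u^\top\Gamma u\le\sigma^2=\rho\theta$. So the condition holds, and $u^\top\Gamma u$ has been multiplied by at most $\rho$. Since $\hat{\mathbf E}|q|\le2a_2/\sigma$, Gibbs' inequality bounds the added entropy by
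$$H(q)\le10\,\hat{\mathbf E}|q|+\log\sum_{j\in\mathbb Z}e^{-10|j|}\le10^{-3}.$$

Suppose the $\ell$th extra refinement has just been made, so that $H(\Pi)\le2B$. Let the rows of $P$ be an orthonormal basis for the span of the $\ell$ vectors $T^\top u$ used so far. This span has dimension $m\le\ell$.

The matrix $P\Sigma_\Pi P^\top$ starts below $KI$ and never increases. Each extra refinement multiplies its quadratic form at some vector by at most $\rho$, and hence multiplies its determinant by at most $\rho$. Lemma 3.5 gives
$$e^{-18B}\le(81K\kappa^2)^m\rho^\ell\le e^{-\ell}.$$
Thus the number $\ell$ of extra refinements never exceeds $18B$.

By Lemma 3.8, $H(\Pi)-\frac12H(\Theta)-10^{-3}\ell$ is a supermartingale. Every split is nontrivial, so there are fewer than $n$ splits. Also $H(\Theta)\le H(\Pi)$. Optional stopping and (2) give, at the stopping time,
$$\tfrac12\,\mathbf E H(\Pi)\le B/40+0.018B\le B/20 .$$
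By Markov's inequality, $\Pr[H(\Pi)>B]\le0.1$. ∎

### 3.6 Putting it together

*Proof of Theorem 3.1.* There are at most $n$ iterations, so Lemma 3.7 gives the running time. By Lemmas 3.4 and 3.9, it remains to bound the correlation when the loop ends with "spread" and $H(\Theta)\le B$.

Let $f_i=f(x_i)$, and use the inner product given by $\hat{\mathbf E}$. Let $p$ be the norm of the projection of $(f_i)$ onto the linear space used in step 3. If $w^*=0$, then $p=1$. Otherwise rescale $(w^*,t^*)$ so that $z=w^*\cdot(x-x^\Theta)$ has norm 1. Lemma 3.7(a) gives $\hat{\mathbf E}|z|\ge\lambda$.

On a leaf $C$ we have $f=\mathrm{sign}(z+t)$ for a constant $t$, and $\mathbf E_Cz=0$. Hence $|t|\le\mathbf E_C|z+t|$ and $\mathbf E_C|z|\le2\mathbf E_C|z+t|$. It follows that
$$\mathbf E_C[fz]=\mathbf E_C|z+t|-t\,\mathbf E_Cf\ge\tfrac12\big(1-|\mathbf E_Cf|\big)\,\mathbf E_C|z| .$$
Both $z$ and $f^\Theta$ lie in the space of step 3, and $f^\Theta$ has norm at most $p$. Averaging over leaves gives $p\ge\hat{\mathbf E}[fz]\ge\lambda/2-p/2$. So $p\ge\lambda/3$.

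The labels are within distance $2\sqrt{c_0}\le\lambda/20$ of $(f_i)$. Their projection $g$ therefore satisfies $\hat{\mathbf E}[yg]=\hat{\mathbf E}g^2\ge\lambda^2/25$. Clipping changes $g$ by at most $g^2/4$ at each point, which leaves correlation at least $3\gamma$.

By (1), pruning affects at most a $4b$ fraction of the points, so it costs at most $8b\le\gamma$. Restoring the corrupt entries costs at most $2c_0$. By (G5),
$$\mathbf E_\mu[fh]\ge2\gamma-2c_0-n^{-1/4}\ge\gamma .\qquad∎$$

## 4. Learning with nasty noise

We boost Algorithm 1 using the weights of MadaBoost [DW00]. These weights depend on the corrupt examples, and hence on the entire clean sample. We handle this dependence by a union bound over a net of weight functions.

Let $c=c_0/300$ and $\Lambda'=\Lambda(4/\epsilon)^\kappa$. Let $n\ge(2d\Lambda')^{C_0}$ be a sufficiently large polynomial in $d,\Lambda,1/\epsilon,\log(1/\delta)$.

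> **Algorithm 3: the full learner.**
>
> 1. Draw $n$ batches of $\lceil16n/\epsilon\rceil$ examples each. Attach an independent uniform $U_i\in[0,1]$ to each example. Write $\mathrm{avg}$ for the average over all examples. Set $F=0$.
> 2. Repeat at most $\lceil32/(\gamma^2\epsilon)\rceil+1$ times:
>    - (a) Put $\phi_i=\min\{1,e^{-y_iF(x_i)}\}$. If $\mathrm{avg}\,\phi_i\le\epsilon/2$, leave the loop.
>    - (b) In each batch, run Algorithm 1 on the first $n$ examples with $U_i\le\phi_i$. If there are too few, use the output $0$.
>    - (c) Choose the output $h$ that maximizes $\mathrm{avg}\,\phi_iy_ih(x_i)$, and replace $F$ by $F+\gamma h/4$.
> 3. Output $\mathrm{sign}(F)$.

Let $\mathcal F$ be the class of all sums of the allowed number of functions $\gamma h/4$ with $h\in\mathcal H$. For $F\in\mathcal F$, define
$$\phi_F(x)=\min\{1,e^{-f(x)F(x)}\},\qquad A_F=\{(x,u):u\le\phi_F(x)\}.$$

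**Lemma 4.1.** *There is a fixed set $\mathcal N\subseteq\mathcal F$ of size at most $e^{n/60}$ such that every $F\in\mathcal F$ has some $F^\circ\in\mathcal N$ with $\mathbf E_D|\phi_F-\phi_{F^\circ}|\le c\epsilon$.*

*Moreover, with probability at least $1-\delta/3$, the averages of $\phi_F$, $\phi_Ffh$ and $\mathbf 1[A_F\triangle A_{F'}]$ over the clean pairs $(X_i,U_i)$ are within $c\epsilon$ of their expectations, for all $F,F'\in\mathcal F$ and $h\in\mathcal H$.*

The proof is in Appendix A.

*Proof of Theorem 1.1.* Consider $F^\circ\in\mathcal N$ with $p^\circ=\mathbf E_D\phi_{F^\circ}\ge\epsilon/4$. By Theorem 1.2(c), the distribution $\mu^\circ=\phi_{F^\circ}D/p^\circ$ is $(\Lambda',\kappa)$-tame.

Call a batch *useful for $F^\circ$* if at least $2n$ of its clean pairs lie in $A_{F^\circ}$, and the first $n$ of these form a good sample for $\mu^\circ$. Batches are independently useful with probability at least $0.89$. By Hoeffding's inequality, at least three quarters are useful, except with probability $e^{-n/30}$. Assume that this holds for every such $F^\circ$, and that the event of Lemma 4.1 holds.

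Consider a round with $\bar\phi=\mathrm{avg}\,\phi_i>\epsilon/2$, and let $F^\circ$ approximate the current $F$. Then $p^\circ\ge\bar\phi-3c\epsilon\ge\epsilon/4$.

At most a $3c\epsilon$ fraction of all indices are corrupt or have $(X_i,U_i)\in A_F\triangle A_{F^\circ}$. So three quarters of the batches contain at most $12c\epsilon\lceil16n/\epsilon\rceil\le c_0n$ such indices. Each such index changes at most one member of the multiset of the first $n$ accepted examples.

Goodness does not depend on order. Hence Theorem 3.1 applies to at least half of the batches. Except with probability $10^{-n/2}$, some output has $\mathbf E_{\mu^\circ}[fh]\ge\gamma$. The chosen output then satisfies
$$\mathrm{avg}\,\phi_iy_ih(x_i)\ge\gamma p^\circ-4c\epsilon\ge\gamma\bar\phi-7c\epsilon\ge\gamma\bar\phi/2 .$$

Let $\Psi(z)=1-z$ for $z\le0$, and $\Psi(z)=e^{-z}$ for $z>0$. For $|s|\le1/2$, Taylor's theorem gives
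$$\Psi(z+s)\le\Psi(z)+(s^2-s)\min\{1,e^{-z}\}.$$
So the round decreases $\mathrm{avg}\,\Psi(y_iF(x_i))$ by at least $\gamma^2\bar\phi/16>\gamma^2\epsilon/32$. This average starts at 1 and stays nonnegative. The loop must therefore end in step 2(a).

At that point $\mathbf E_D\phi_F\le\epsilon/2+2c\epsilon\le\epsilon$. Since $\phi_F=1$ wherever $\mathrm{sign}(F)\ne f$, the error is at most $\epsilon$. For our choice of $n$, the failure probabilities sum to at most $\delta$. ∎

## 5. Examples of tame distributions

We now prove Theorem 1.2. The first lemma uses random projection in the manner of Mendelson, Milman and Paouris [MMP16], who prove related covering estimates for ellipsoids.

**Lemma 5.1.** *Let $X$ be log-concave, possibly supported in a subspace, with $\mathbf E|X|^2\le1$. For every integer $r\ge1$, some $8e^{6r}$ or fewer balls of radius $2e^{11}$, centered in the support, contain $X$ with probability at least $1-e^{-r}$.*

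*Proof.* Let $\Phi$ be an $r\times d$ matrix with independent $N(0,1/r)$ entries. With probability at least $3/4$, it satisfies $\mathbf E_X|\Phi X|^2\le4$. Fix such a $\Phi$, and put $g(y)=\Pr_X[|\Phi X-y|\le3]$.

By Prékopa's theorem, $g$ is log-concave. Also $g(0)\ge1/2$, and $\int g$ equals the volume $v$ of a ball of radius 3 in $\mathbb R^r$. From $g(y/2)\ge\sqrt{g(y)/2}$ we get $\int\sqrt g\le\sqrt2\,2^rv$.

Let $U$ be uniform in that ball, so that $\Phi X+U$ has density $g/v$. Put $t=e^{-6r}$ and $p_\Phi(x)=\Pr_X[|\Phi(X-x)|\le6]$. Since $p_\Phi(x)\ge g(\Phi x+U)$,
$$\Pr[p_\Phi(X)\le t]\le\frac1v\int_{g\le t}g\le\sqrt{2t}\,2^r\le e^{-r}/2.\tag{5}$$

Call $x$ *isolated* if $\Pr[|X-x|\le e^{11}]\le t/8$. The chi-square lower tail bound says that $\Pr_\Phi[|\Phi z|\le s|z|]\le(\sqrt e\,s)^r$ for $z\ne0$. So an isolated $x$ satisfies
$$\mathbf E_\Phi\,p_\Phi(x)\le t/8+(6\sqrt e\,e^{-11})^r\le t/4 .$$
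With probability at least $1/2$ over $\Phi$, we then have both $p_\Phi(x)\le t$ and $\mathbf E_X|\Phi X|^2\le4$. By (5) and Fubini's theorem, $X$ is isolated with probability at most $e^{-r}$.

Take a maximal set of non-isolated support points at pairwise distance greater than $2e^{11}$. The balls of radius $e^{11}$ around them are disjoint, so there are at most $8/t$ such points. The balls of twice that radius cover all non-isolated support points. ∎

*Proof of Theorem 1.2.* (a) Both conditions are invariant under translation, so take $X$ isotropic. Its projections are isotropic and log-concave.

The slicing theorem of Klartag and Lehec [KL25], in its equivalent functional form [Bal88, Kla06], states that an isotropic log-concave density on $\mathbb R^m$ is at most $C^m$ for an absolute constant $C$. This is (T1). For (T2), note that $\mathbf E|AX|^2=\|A\|_F^2\le1$, and apply Lemma 5.1 to $AX$ with $\lceil r\rceil$.

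(b) Take $\Sigma=I$. Convolution does not increase the supremum of a density, so (T1) follows from (a).

For (T2), fix $A$ and an integer $r\ge1$. We use the bound of [HKZ12]: for every matrix $A'$ and every $t>0$,
$$\Pr\big[|A'Y|>s(\|A'\|_F+\|A'\|\sqrt{2t})\big]\le e^{-t}.$$
Let $P$ project onto the top $\min(r,d)$ right singular vectors of $A$. Then $\|A(I-P)\|\le r^{-1/2}$. Taking $t=2r$, with probability at least $1-e^{-r}$ we have both $|A(I-P)Y|\le3s$ and $|PY|\le3s\sqrt r$.

Round the coordinates of $PY$ in the singular basis to integers, and call the result $z$. Then $|A(PY-z)|\le1/2$, so $|A(Y-z)|\le3s+1/2$. By volume, $z$ has $O(s+1)^r$ possible values. Adding the centers for $X$ to the centers for $Y$, each chosen with failure probability at most $e^{-r}/2$, proves (T2).

(c) Marginal densities increase by at most $1/p\le p^{-\kappa}$. For (T2), apply the condition for $D$ with $r+\log(1/p)$. ∎

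## 6. Discussion

Neither half of tameness is restrictive alone. Any bounded distribution satisfies (T2) after being scaled down. Any distribution satisfies (T1) after an arbitrarily small Gaussian perturbation and scaling up. Distribution-free learning with label noise is hard under standard assumptions [Tie23], so it matters that both conditions hold at the same scale.

Two features of [ABL17] do not extend to tame distributions. The first is properness. A distribution on any $\Lambda$ points, perturbed by a tiny Gaussian, is $(\Lambda,\kappa_0)$-tame. A proper learner would therefore solve the approximate agreement problem shown to be NP-hard in [GR09].

The second is label efficiency. The uniform distribution on a disk has $\Omega(\epsilon^{-1/3})$ disjoint caps of mass $3\epsilon$. Finding a target among them takes that many labels even without noise, as in the example of [Das05].

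Our constants, including the exponent of the running time, are very large. It would be useful to reduce them, and to weaken (T1) so that it admits discrete distributions.

## Appendix A. Proof of the sampling lemmas

We use two standard facts about a class of sets of VC dimension $\Delta$ (see [Ver18]).

- On $N$ independent points, all empirical frequencies are within $O\big(\sqrt{(\Delta+\log(1/\delta))/N}\big)$ of the true probabilities, with probability at least $1-\delta$.
- Under any distribution, the class has an $L_1$ net of radius $\zeta$ and size $(2/\zeta)^{O(\Delta)}$.

Consider a sum of $\ell$ members of $\mathcal H$, and put $s=d\ell n^{1/4}$. On $N$ points, the tree shapes, halfspace tests and clipping tests together have $N^{O(s)}$ possible patterns. Once a pattern is fixed, the value of the sum at each point is affine in $O(s)$ parameters. Comparing these values with given thresholds yields a further $N^{O(s)}$ patterns. So sets defined by a constant number of such comparisons have VC dimension $O(s\log s)$.

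### A.1 Proof of Lemma 3.4

Draw independent copies of $(X,Z,R,G)$ from the couplings of Lemmas 3.2 and 3.3. For large $C_0$, each of the five properties fails with probability at most $1/50$.

(G1) follows from a Chernoff bound, since $\beta=c_0/2$.

For (G2), the fourth-moment bound shows that $\hat{\mathbf E}RR^\top$ and $\hat{\mathbf E}RG^\top$ have mean squared Frobenius error $O(\kappa^4d^2/n)$. An error of at most $c_1$ suffices, because $3\kappa^2+c_1\le K$ and $1/(10\kappa)=5c_1$.

For (G3), Wick's formula and symmetry give $\mathbf E\langle\Omega,G^{\otimes4}\rangle=3$ for all $\Omega\in\mathcal P$. Also $\|\Omega\|_F\le1$, and $\hat{\mathbf E}G^{\otimes4}$ has mean squared Frobenius error $O(d^4/n)$.

For (G4), fix a set of $j\ge n^{3/4}\ge d$ indices. By Gaussian concentration, the mean of $G$ on this set has squared norm at most $2d/j+8\log(en/j)$, except with probability $(en/j)^{-2j}$. There are at most $(en/j)^j$ such sets. The total failure probability is therefore at most $\sum_{j\ge n^{3/4}}e^{-j}$.

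For (G5), quadratic inequalities have VC dimension $O(d^2)$, and the sets $\{fh>t\}$ have VC dimension $O(dn^{1/4}\log n)$. Integrating over $t\in[-1,1]$ gives the claim for $fh$. ∎

### A.2 Proof of Lemma 4.1

Membership in $A_F$ is the comparison $f(x)F(x)\le\log(1/u)$. By the count above, with $\ell=O(1/\epsilon)$, the following classes have VC dimension at most $\sqrt n$ when $n$ is large:

- the sets $A_F$;
- their pairwise symmetric differences;
- the sets $\{x:\phi_F(x)\ge u,\ f(x)h(x)>t\}$.

The first class gives the net, because $\Pr[A_F\triangle A_{F'}]=\mathbf E_D|\phi_F-\phi_{F'}|$. Uniform convergence for the second class gives the claim about symmetric differences. Uniform convergence for the third class, integrated over $u$ and $t$, gives the claims about $\phi_F$ and $\phi_Ffh$. ∎
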